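\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{dsfont}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{{\rm d}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\dist}{dist}
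\DeclareMathOperator{\rank}{rank}

\title{Atomless multi-marginal couplings with densities are mixtures of bijective couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a Birkhoff--von Neumann theorem for any finite number of marginals. Let $p$ be a coupling of $n\geq2$ probability measures on standard Borel spaces. Assume either that the marginals are atomless and every pair of coordinates has a density with respect to the product of its marginals, or that $p$ has a density on a real-analytic submanifold of a Euclidean product and every coordinate is conditionally atomless given any other single coordinate. We show that $p$ is an exact mixture of mutually singular couplings of the same marginals, in each of which every coordinate determines all the others. These couplings are extreme and minimal with respect to absolute continuity. For two marginals with a joint density, this is a theorem of Sudakov. The statement fails for three marginals on finite spaces, and analyticity cannot be weakened to smoothness. As applications, we obtain invertible optimal maps for transport problems in which some optimal plan satisfies our assumptions, a version for cyclic maps, and a version for densities on a cube with non-nested overlapping marginals.
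\end{abstract}

\section{Introduction}

By the theorem of \citet{birkhoff}, a doubly stochastic matrix is an average of permutation matrices. In other words, it splits into couplings with the smallest possible support, those in which either coordinate determines the other. Both the finiteness of the space and the number of marginals matter here. With three marginals, extreme couplings of a different kind appear already on $\{0,1\}^3$. With two marginals on the unit interval, \citet{losert} found extreme couplings that are not carried by countably many graphs, and extreme couplings that dominate other couplings.

\citet{bns} examine the relation between extremality and small support for sets $\cM=\cP\cap H$ of probability measures subject to affine constraints. They call $p\in\cM$ \emph{$\ll$-minimal} if no other element of $\cM$ is absolutely continuous with respect to $p$. They show that this property is in general stronger than extremality, characterize it through $\varphi$-divergences, and observe that Monge couplings have it. Extreme points are useful in optimization because the other points are mixtures of them. This raises the question of which couplings are mixtures of $\ll$-minimal ones. In its strongest form, the question asks for mixtures of \emph{bijective} couplings, in which each coordinate is almost surely a function of every other one.

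For two marginals, the fundamental result is due to \citet{sudakov}: a doubly stochastic measure with a density is a mixture of measure-preserving bijections. Sudakov constructs an \emph{independent complement} of the two coordinates, that is, a random variable that is independent of each coordinate and, together with either of them, determines the point. Independence alone is a much weaker requirement. It was obtained by \citet{rs} for the two coordinates of a square and follows from \citet{gkrs} for finitely many linear projections. For more than two marginals, Monge couplings are known to approximate general ones, see \citet{cdm}, and exact solutions of particular problems have been built by hand, see \citet{dgn}. Approximation does not produce optimal maps, however, and these may fail to exist for absolutely continuous marginals \citep{gkr}. We are not aware of an extension of Sudakov's theorem to three marginals, or to couplings with a density on a general curved submanifold.

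Our main result, Theorem~\ref{thm:main}, gives both extensions. Suppose that each coordinate of a coupling $p$ is conditionally atomless given any other single coordinate. Suppose also that either all pairs of coordinates have densities with respect to the products of their marginals, or $p$ has a density on a real-analytic manifold. Then the coordinates have a common independent complement, and
\[
p=\int_0^1p^t\,\d t
\]
with mutually singular bijective couplings $p^t$ of the same marginals. The densities need not be bounded, positive, or continuous, and $p$ may be singular with respect to the product of its marginals. We prove the theorem in a form that also allows the coordinates to share one state space. In that form, it splits a fractional perfect matching of a measurable hypergraph into perfect matchings.

The proof halves the measure repeatedly. Suppose that, for each value of one coordinate, we toss a coin to decide which part of its fibre receives more mass. This preserves one marginal exactly and the others approximately. The main work is to remove the error while keeping the perturbation bounded by one. We deduce this from a closedness theorem for sums of spaces of functions $u_i\circ\sigma_i$, valid after deleting a set of small measure. A random construction followed by an exact correction is a familiar scheme in the theory of designs, cf.\ \citet{ps} and \citet{keevash}, although our correction is of a different, functional-analytic, kind.

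We give several applications. If an optimal plan of finite cost satisfies the above assumptions, then there are invertible optimal maps, for any Borel cost that is bounded below. This applies to the high-dimensional optimal plans with a density on $\{x_1+\dots+x_n=a\}$, $n\geq3$, considered by \citet{pass}. We also obtain optimal maps for the determinant problem of \citet{cn} with radial marginals that do not charge spheres. Further consequences concern cyclic maps, overlapping marginals, and measurable Steiner systems.

Section~\ref{sec:main} contains the setup, the correction argument, and the proof of the main result. Section~\ref{sec:applications} contains the applications.

\section{Setup and main results}\label{sec:main}

All measurable spaces are standard Borel, and all sets and maps are Borel. We write $\cP(\Omega)$ for the probability measures on $\Omega$, $p_A:=p(\,\cdot\mid A)$, and $[n]:=\{1,\dots,n\}$. Manifolds are second countable, and densities on them refer to Lebesgue measure in charts.

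Fix $n\geq2$ and maps $\pi_1,\dots,\pi_n\colon\Omega\to X$. Put $\tilde\Omega:=\Omega\times[n]$ and $\pi(\omega,i):=\pi_i(\omega)$. For $p\in\cP(\Omega)$, let $\tilde p$ be the product of $p$ with the uniform distribution on $[n]$. Given $\mu\in\cP(X)$, we consider
\begin{equation}\label{eq:M}
\cM:=\bigg\{p\in\cP(\Omega)\,\bigg|\,\pi_\#\tilde p=\frac1n\sum_{i=1}^n(\pi_i)_\#p=\mu\bigg\}.
\end{equation}
If the $\pi_i$ take values in disjoint parts of $X$, this prescribes each marginal $(\pi_i)_\#p$ separately. Thus sets of multi-marginal couplings are of this form.

\begin{definition}
A set $S\subseteq\Omega$ is a \emph{matching} if $\pi$ is injective on $S\times[n]$.
\end{definition}

An injective Borel map has a Borel inverse on its image, so a matching carries at most one element of $\cM$. Such an element is therefore $\ll$-minimal, and hence extreme.

\begin{definition}\label{def:dispersed}
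A measure $p\in\cP(\Omega)$ is \emph{dispersed} if, for all $i\neq j$,
\begin{equation}\label{eq:atomless}
\text{the conditional law of $\pi_i$ given $\pi_j$ is a.s.\ atomless,}
\end{equation}
and at least one of the following conditions holds.
\begin{enumerate}[label=(\alph*)]
\item For all $i\neq j$, one has $(\pi_i,\pi_j)_\#p\ll(\pi_i)_\#p\otimes(\pi_j)_\#p$.\label{it:pair}
\item The space $\Omega$ is a countable disjoint union of real-analytic manifolds, $X$ is a Euclidean space, the $\pi_i$ are real-analytic, and $p$ has a density on each of the manifolds.\label{it:analytic}
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:dispersed}
Under \ref{it:pair}, condition \eqref{eq:atomless} holds if the marginals are atomless. Under \ref{it:analytic}, it holds if the maximal ranks of the differentials on each connected component satisfy
\begin{equation}\label{eq:rank}
\rank(\pi_i,\pi_j)>\rank\pi_j\quad\text{for all }i\neq j.
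\end{equation}
Indeed, the ranks are maximal off a closed null set. There, the conditional measures have densities on the local fibres of $\pi_j$, in which the level sets of $\pi_i$ have lower dimension.

If $p$ is dispersed, so is every $p'\ll p$. This follows from two facts that we use repeatedly. Conditional laws under $p'$ are a.s.\ absolutely continuous with respect to those under $p$. Moreover, a measure that is dominated by some product measure is dominated by the product of its own marginals.
\end{remark}

Our aim is to decompose dispersed measures along matchings. Neither half of Definition~\ref{def:dispersed} suffices on its own. In both of the following examples, the marginals are prescribed separately.

\begin{example}\label{ex:sharp}
The uniform distribution on the four points of $\{0,1\}^3$ with even coordinate sum has pairwise independent coordinates, so it satisfies \ref{it:pair}. It is the only coupling of its marginals on these four points, and it is not bijective.

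Next we show, in the spirit of \citet{losert}, that smooth maps cannot be allowed in \ref{it:analytic}. Let $\lambda$ be Lebesgue measure on $\Omega=(0,1)^2$, and let $(B_k)_{k\geq1}$ list every dyadic square infinitely often. Choose smooth compactly supported $g_k\colon\R^2\to[0,1]$ with $\lambda(g_k\neq\one_{B_k})\leq8^{-k}$. Let $\eps_0=1$, and choose powers of two $\eps_k\leq8^{-k}\eps_{k-1}$ so small that $g:=\sum_{k\geq1}\eps_kg_k$ is smooth with $|\nabla g|<1$. Then $\pi_1(x,y):=x$ and $\pi_2(x,y):=x+g(x,y)$ are submersions. Let $S$ be the set on which
\[
g_k=\one_{B_k}\quad\text{and}\quad(x\bmod\eps_{k-1})<\eps_{k-1}-2\eps_k\quad\text{for all }k\geq1.
\]
Then $\lambda(S)\geq4/7$, and $s_k(x):=(x\bmod\eps_{k-1})/\eps_k$ satisfies
\[
|s_k\circ\pi_2-s_k\circ\pi_1-\one_{B_k}|\leq2\eps_{k+1}/\eps_k\quad\text{on }S.
\]
Hence a probability measure on $S$ is determined by its two marginals. In particular, $(\pi_1,\pi_2)$ is injective on $S$, and so $\lambda_S$ satisfies \eqref{eq:atomless}. Thus $\lambda_S$ is not carried by a matching, and it has no nontrivial decomposition.
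\end{example}

The correction argument will be applied to auxiliary maps on an auxiliary space, so we develop it in separate notation. A \emph{system} consists of a probability space $(\Omega,q)$ and maps $\sigma_1,\dots,\sigma_m$ on it. The letters $I,J,J'$ denote nonempty subsets of $[m]$. Unmarked norms are Hilbert space norms or the associated operator norms.

\begin{definition}\label{def:regular}
A system is \emph{regular} if there are maps $\sigma_I$ with $\sigma_{\{i\}}=\sigma_i$ that have the following properties. Here $E_I$ denotes both the conditional expectation given $\sigma_I$ and its Markov kernel.
\begin{enumerate}
\item For $J\subseteq I$, the map $\sigma_I$ is a function of $\sigma_J$.
\item For all $J,J'$, there is $k\in\N$ with $(E_JE_{J'})^k(\omega,\cdot)\ll E_{J\cup J'}(\omega,\cdot)$ for a.e.\ $\omega$.
\end{enumerate}
It is \emph{piecewise regular} if, up to a null set, $\Omega$ is a countable disjoint union of sets $A$ such that the maps form a regular system on $(A,q_A)$.
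\end{definition}

We call the level sets of $\sigma_I$ \emph{$I$-fibres} and write $E_i:=E_{\{i\}}$. Regularity passes to every $q'\ll q$. Indeed, the kernels for $q'$ can be chosen absolutely continuous with respect to those for $q$ at every point. Their products preserve $q'$ and are thus a.s.\ carried by $\{\d q'/\d q>0\}$, where the two kernels $E_{J\cup J'}$ are equivalent.

The next lemma uses a measure-theoretic form of the dimension count behind Chow's theorem, cf.\ \citet{krener}.

\begin{lemma}\label{lem:regular}
A system is piecewise regular in each of the following cases.
\begin{enumerate}
\item For all $i\neq j$, the law of $(\sigma_i,\sigma_j)$ is dominated by the product of its marginals.
\item The $\sigma_i$ are real-analytic maps on a real-analytic manifold, and $q$ has a density.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Take $\sigma_I$ constant for $|I|\geq2$. For $i\neq j$, the kernel $E_iE_j(\omega,\cdot)$ has the $q$-density $f_{ij}(\sigma_i(\omega),\sigma_j(\cdot))$, where $f_{ij}$ is the density of the pair. In all other cases, $E_JE_{J'}=E_{J\cup J'}$.

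(ii): Let $\cD_I$ be spanned by the local sections of the kernels of $\d\sigma_i$, $i\in I$, and their iterated Lie brackets. Nonzero analytic minors vanish only on null sets. Hence the $\d\sigma_i$ and the $\cD_I$ have locally constant rank off a closed null set. Near any other point, the Frobenius theorem provides submersions $\sigma_I$ with $\ker\d\sigma_I=\cD_I$. For singletons we keep the given maps, viewed as submersions onto their local images. A sufficiently small coordinate ball is convex in each of the finitely many Frobenius charts. All fibres in it are then connected, which gives property (i) of Definition~\ref{def:regular}. Countably many such balls cover almost everything, so it suffices to verify property (ii) for normalized Lebesgue measure on one ball. For this measure, $E_I(\omega,\cdot)$ is equivalent to the volume of the fibre through $\omega$.

Fix a $(J\cup J')$-fibre $L$ of dimension $e$. Call $f\colon L\to[0,1]$ \emph{$(J,k)$-null} if it vanishes a.e.\ on every smooth submanifold of $L$ of dimension at least $k$ that is the $\sigma_J$-preimage of a submanifold. We claim that, for $0\leq k<e$,
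\begin{equation}\label{eq:null}
f\text{ is $(J',k+1)$-null}\quad\Longrightarrow\quad E_{J'}f\text{ is $(J,k)$-null.}
\end{equation}
Let $\Sigma\subseteq L$ be such a $\sigma_J$-preimage with $\dim\Sigma\geq k$. Then
\[
\dim\big(T_z\Sigma+\cD_{J'}(z)\big)\geq k+1\quad\text{for a.e.\ }z\in\Sigma.
\]
Otherwise, $\dim\Sigma=k$, and both $\cD_J$ and $\cD_{J'}$ are tangent to $\Sigma$ on a set of positive measure. The differential of a smooth function vanishes a.e.\ on its zero set. So all iterated brackets are tangent to $\Sigma$ at a.e.\ point of that set, contradicting $k<e$. Near a point $z$ satisfying the displayed inequality, $\Sigma$ is foliated by slices that are embedded by $\sigma_{J'}$ and whose dimension is the rank of $\sigma_{J'}|_\Sigma$ at $z$. The union of the $J'$-fibres through a slice has dimension at least $k+1$, so $f$ vanishes a.e.\ on it. By Fubini's theorem, $E_{J'}f$ vanishes a.e.\ on each slice, and hence a.e.\ on $\Sigma$.

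This proves \eqref{eq:null}, which also holds with $J$ and $J'$ exchanged. If $N\subseteq L$ is a null set, $\one_N$ is $(J',e)$-null. After $e$ alternating applications of \eqref{eq:null}, the next conditional expectation vanishes everywhere on $L$. Thus $(E_JE_{J'})^{e+1}\one_N=0$ on $L$.
\end{proof}

We now make regularity quantitative. An operator on $L^2(q)$ is \emph{$I$-bounded} if it has the form $f\mapsto\int s(\cdot,\omega')f(\omega')\,E_I(\cdot,\d\omega')$ with bounded $s$. Let $\cK_I$ be the norm closure of these operators. It is stable under adjoints and under multiplication on either side by elements of $\cK_J$, for $J\subseteq I$. We call a regular system \emph{uniform} if
\[
\cK_J\cK_{J'}\subseteq\cK_{J\cup J'}\quad\text{for all }J,J'.
\]
A \emph{$J$-word} is a finite product of the operators $E_i$, $i\in J$, in which each of them occurs. In a uniform system, every $J$-word lies in $\cK_J$. Since $\|\one_RE_J\|^2=\|E_J\one_R\|_\infty$, for all $W\in\cK_J$ and $\eta>0$ there is $\theta>0$ such that
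\begin{equation}\label{eq:small}
E_J\one_R\leq\theta\text{ a.s.}\quad\Longrightarrow\quad\|\one_RW\|\leq\eta.
\end{equation}

For $\theta\in(0,1)$, a set $K$ is a \emph{$\theta$-core} if $E_J\one_K\in\{0\}\cup[1-\theta,1]$ a.s.\ for all $J$. We put $K^J:=\{E_J\one_K>0\}$ and $K^i:=K^{\{i\}}$. Finite unions and decreasing intersections of $\theta$-cores are $\theta$-cores. If $K$ is a $\theta$-core and $L$ is a $\theta'$-core with $\theta+\theta'<1$, then $K\cap L$ is a $(\theta+\theta')$-core and $(K\cap L)^J=K^J\cap L^J$.

\begin{lemma}\label{lem:uniform}
For a regular system and $\eps>0$, there is a set $K$ with $q(K)\geq1-\eps$ such that the system is uniform under $q_K$. A uniform system remains uniform after conditioning on a core of positive measure.
\end{lemma}

\begin{proof}
Suppose that all $E_J\one_K$ are bounded away from zero on $K$. Then the $J$-bounded operators for $q_K$ are exactly the operators $\one_KS\one_K$, where $S$ is $J$-bounded for $q$. This gives the second assertion.

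For the first, let $I=J\cup J'$. By regularity, some power $(E_JE_{J'}E_J)^k$ has a symmetric density $s$ with respect to $E_I$. By Egorov's theorem, there is a set of measure at least $1-\eps/2$ on which
\[
\int s(\omega,\omega')\one_{\{s(\omega,\omega')>C\}}\,E_I(\omega,\d\omega')\to0\quad\text{as }C\to\infty,
\]
uniformly in $\omega$ and for all $J,J'$. Put $\alpha:=2^{-m-1}\eps$. Run through the index sets $J$ cyclically, and delete from the current set every $J$-fibre in which it has conditional probability less than $\alpha$. Each fibre is emptied at most once, so the total loss is at most $2^m\alpha$. The limit set $K$ satisfies $q(K)\geq1-\eps$ and $E_J\one_K\geq\alpha$ on $K$.

Let $W=\one_KS\one_KS'\one_K$, where $S$ is $J$-bounded and $S'$ is $J'$-bounded. Then $A:=(WW^*)^k$ has an $E_I$-density bounded in modulus by a multiple of $s\one_{K\times K}$. Truncating where $s>C$ and using Schur's test, we get $A\in\cK_I$. By polynomial approximation, $\min(tA,1)\in\cK_I$ for $t>0$. The spectral theorem gives $\|W-\min(tA,1)W\|^2\leq t^{-1/k}$, so $W\in\cK_I$.
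\end{proof}

To turn the complement of a small set into a core, one has to delete the fibres that it meets substantially, then the fibres that these meet substantially, and so on. The total loss is linear in the measure of the initial set.

\begin{lemma}\label{lem:cascade}
For a uniform system and $\theta\in(0,1)$, there are a constant $C$ and an inclusion-preserving map $R\mapsto\overline R\supseteq R$ such that $\Omega\setminus\overline R$ is a $\theta$-core and $q(\overline R)\leq Cq(R)$.
\end{lemma}

\begin{proof}
Put $w_0:=1$. For $l=1,\dots,m$, use \eqref{eq:small} to choose $\theta_l\in(0,\theta]$ such that $\|\one_SE_{J'}E_J\|\leq w_{l-1}$ whenever $|J\cup J'|=l$ and $E_{J\cup J'}\one_S\leq\theta_l$. Then put $w_l:=2^{-m-1}\theta_lw_{l-1}$. Starting from $R^0:=R$, define
\[
O_J^t:=\{E_J\one_{R^t}>\theta_{|J|}\},\qquad R^{t+1}:=R^t\cup\bigcup_JO_J^t,\qquad\overline R:=\bigcup_tR^t.
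\]
This map preserves inclusions, and $\Omega\setminus\overline R$ is a $\theta$-core.

With $O_J^{-1}:=\emptyset$, let
\[
B_J^t:=O_J^t\setminus\Big(O_J^{t-1}\cup\bigcup_{I\supsetneq J}O_I^t\Big),\qquad B_J^{<t}:=\bigcup_{s<t}B_J^s,\qquad B_J:=\bigcup_tB_J^t.
\]
The sets $B_J^t$ are $\sigma_J$-measurable and disjoint for different $t$, and $R^t=R\cup\bigcup_JB_J^{<t}$. Put $b_J:=q(B_J)$ and $x:=\max_Jw_{|J|}b_J$. We have
\[
\theta_{|J|}b_J\leq\sum_tq(B_J^t\cap R^t)\leq q(R)+\sum_{J'}\sum_tq(B_J^t\cap B_{J'}^{<t}).
\]
The inner sum vanishes if $J'\supseteq J$, and it is at most $b_{J'}\leq x/w_{|J|-1}$ if $J'\subsetneq J$. In the remaining case, $I:=J\cup J'$ is strictly larger than both sets. The set $S:=\bigcup_t(B_{J'}^{<t}\setminus O_I^t)$ is $\sigma_{J'}$-measurable. On each $I$-fibre, it is an increasing union of sets of conditional probability at most $\theta_{|I|}$. Hence the inner sum is at most
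\[
q(B_J\cap S)=\langle\one_SE_{J'}E_J\one_{B_J},\one_S\rangle\leq w_{|I|-1}\sqrt{b_Jb_{J'}}\leq x.
\]
Altogether, $\theta_{|J|}b_J\leq q(R)+2^mx/w_{|J|-1}$, so $x\leq q(R)+x/2$. Therefore $q(\overline R)\leq(1+2^{m+1}/w_m)\,q(R)$.
\end{proof}

For a finite family of closed subspaces $Y_i$ of a Hilbert space, consider the map $Tu:=\sum_iu_i$ on the Hilbert sum $\bigoplus_iY_i$. The family is \emph{$c$-closed} if
\[
\dist(u,\ker T)\leq c\|Tu\|\quad\text{for all }u.
\]
This is equivalent to $TT^*\leq c^2(TT^*)^2$. It holds for some $c$ if and only if $\sum_iY_i$ is closed.

Let $V_i\subseteq L^2(q)$ be the range of $E_i$. For a fixed index set $I$, we use the map $T$ on $U:=\bigoplus_{i\in I}V_i$. For a $\theta$-core $K$, put $\Pi_Ku:=(\one_{K^i}u_i)_{i\in I}$ and
\[
Z_K:=\ker\Pi_K,\qquad t_K(u):=\|\one_KTu\|,\qquad d_K(u):=\dist(u,\ker T+Z_K).
\]
The operator $\one_KT$ vanishes on $\ker T+Z_K$, so $t_K\leq\sqrt m\,d_K$. Both seminorms increase with $K$. For intersections of cores as above, $Z_{K\cap L}=Z_K+Z_L$. The definition of a core gives
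\begin{equation}\label{eq:leak}
\|T\Pi_Ku\|\leq t_K(u)+\sqrt{m\theta}\,\|u\|.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $A_i$ be $\sigma_i$-measurable sets such that $(\one_{A_i}V_i)_{i\in I}$ is $c$-closed, and let $K$ be a $\theta$-core with $c\sqrt{m\theta}\leq\frac12$. Then $d_K(z)\leq2c\,t_K(z)$ for all $z\in Z:=\bigoplus_{i\in I}\one_{A_i}V_i$.
\end{lemma}

\begin{proof}
Let $Z':=(Z\cap\ker T)+(Z\cap Z_K)$ and $D:=\dist(z,Z')\geq d_K(z)$. If $z'\in z+Z'$, then also $\Pi_Kz'\in z+Z'$. By \eqref{eq:leak},
\[
D\leq c\|T\Pi_Kz'\|\leq c\,t_K(z)+\tfrac12\|z'\|.
\]
Taking the infimum over $z'$ gives $D\leq c\,t_K(z)+D/2$.
\end{proof}

The following lemma passes from proper subfamilies to a whole family. Its idea comes from the algebraic proof of the HVZ theorem for many-body Hamiltonians, cf.\ \citet{abg}.

\begin{lemma}\label{lem:words}
Let $Q_1,\dots,Q_k$, with $k\geq2$, be orthogonal projections such that any $k-1$ of their ranges form a $c$-closed family, where $c\geq1$. Call a product of these projections \emph{full} if each of them occurs in it.
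\begin{enumerate}
\item If all full products are compact, there is a compact operator $\Gamma$ with $\dist(u,\ker T)\leq c\|Tu\|+\|\Gamma u\|$ for all $u$.
\item There are $\ell\in\N$ and $\eta>0$, depending only on $k$ and $c$, such that the whole family is $2c$-closed whenever all full products of length at most $\ell$ have norm at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_i$ be the coordinate projections of the Hilbert sum. Put
\[
G:=T^*T,\qquad G_i:=(1-e_i)G(1-e_i)+e_i,\qquad f(t):=(1-c^2t)^+.
\]
The spectrum of $G_i$ avoids $(0,c^{-2})$, so $f(G_i)$ is the projection onto $\ker G_i\subseteq\ker T$. Let $P:=\sum_if(G_i)$ and $F:=f(G+P)$. Since $G_i+P\geq c^{-2}$, we have $f(G_i+P)=0$, and hence
\[
F^k=\prod_{i=1}^k\big(f(G+P)-f(G_i+P)\big).
\]
Approximate $f$ by polynomials, both here and in the definition of $P$. The $i$-th factor becomes a noncommutative polynomial in $G,e_1,\dots,e_k$ that vanishes upon setting $e_i=0$. Thus $F^k$ is approximated in norm by polynomials in which every monomial contains every $e_i$. The polynomials and the error bounds depend only on $k$ and $c$. Now $\sum_ie_i=1$, and $e_iGe_j$ acts as $Q_i$ on the range of $Q_j$. So the matrix entries of each monomial are sums of full products. It follows that $F$ is compact in case (i), and that $\|F\|\leq\frac14$ in case (ii), for suitable $\ell$ and $\eta$.

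For $u\perp\ker T$, we have $Pu=0$. The inequality $1\leq c^2t+f(t)$, applied to $G+P$, yields $\|u\|\leq c\|Tu\|+\|F^{1/2}u\|$. Both assertions follow.
\end{proof}

We can now prove the closedness theorem. Lemma~\ref{lem:words} will give closedness on almost every fibre, but with a constant that depends on the fibre. Deleting the bad fibres forces further deletions, which may spoil the good ones. Most of the proof serves to show that this process stops.

\begin{proposition}\label{prop:closed}
For a regular system and $\eps>0$, there is a set $K$ with $q(K)\geq1-\eps$ such that, under $q_K$, the system is uniform and $V_1+\dots+V_m$ is closed.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:uniform}, we may assume that the system is uniform. We treat the index sets $I$ in order of increasing size, conditioning each time on a $\theta$-core $K$ of measure close to one. The spaces $V_i$ for $q_K$ are the restrictions to $K$ of those for $q$. By Lemma~\ref{lem:stable}, sums that are already closed therefore remain closed if $\theta$ is small. It suffices to prove the following assertion:

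\emph{If $|I|\geq2$ and $(V_i)_{i\in J}$ is $c_0$-closed for all $J\subsetneq I$, where $c_0\geq1$, then for all sufficiently small $\theta$ there are $\theta$-cores $K$, of measure arbitrarily close to one, for which $\one_KT$ has closed range.}

Let $(q^y)$ be the disintegration of $q$ along $\sigma_I$. For $J\subseteq I$, the kernel $E_J$ is also the conditional expectation under a.e.\ $q^y$, and $J$-bounded operators act on each $L^2(q^y)$ separately. A norm bound or an operator inequality for operators acting in this way holds if and only if it holds for a.e.\ $y$, cf.\ \citet[Part II]{dixmier}. Hence the following statements hold under a.e.\ $q^y$. The proper subfamilies of $(V_i)_{i\in I}$ are $c_0$-closed. Every $J$-word with $J\subseteq I$ satisfies \eqref{eq:small}, with $\theta$ independent of $y$. Every $I$-word is compact, being a norm limit of operators with bounded kernels.

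In Steps 1--4 we fix such a $y$ and work under $q^y$. Cores are then taken with respect to the sets $J\subseteq I$, and they are assumed to have positive measure. Thus a $\theta$-core has measure at least $1-\theta$.

\smallskip\noindent\emph{Step 1: Two estimates.}
We show by induction on $J\subseteq I$ that $(\one_{\Omega\setminus K^i}V_i)_{i\in J}$ is $2^{|J|}c_0$-closed for every $\theta_0$-core $K$, where $\theta_0$ is small and independent of $y$. This is trivial for $|J|=1$. For larger $J$, multiplication by $\one_{K^J}$ commutes with the projections onto these spaces, so we may treat $K^J$ and its complement separately. On the complement, which is null if $J=I$, the family agrees with $(V_i)_{i\in J}$. On $K^J$, the projections are $\one_{K^J\setminus K^i}E_i$. A full product of them is a positivity-preserving operator dominated by $\one_{K^J\setminus K}W$ for a $J$-word $W$. Since $E_J\one_{K^J\setminus K}\leq\theta_0$, the induction step follows from \eqref{eq:small} and Lemma~\ref{lem:words}(ii).

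Put $c:=2^mc_0$ and $c_1:=1+2c\sqrt m$, and decrease $\theta_0$ so that $c\sqrt{m\theta_0}\leq\frac12$. For $\theta_0$-cores $K'\subseteq K$, we obtain
\begin{equation}\label{eq:continuation}
d_K(u)\leq c_1\big(t_K(u)+d_{K'}(u)\big).
\end{equation}
Indeed, if $u\in e+z+\ker T$ with $z\in Z_{K'}$, then Lemma~\ref{lem:stable} gives
\[
d_K(u)\leq\|e\|+2c\,t_K(z)\leq\|e\|+2c\big(t_K(u)+\sqrt m\,\|e\|\big).
\]
Moreover, Lemma~\ref{lem:words}(i) provides a compact operator $\Gamma$, depending on $y$, with
\begin{equation}\label{eq:fredholm}
\dist(u,\ker T)\leq c\|Tu\|+\|\Gamma u\|.
\end{equation}
From now on, we fix $\theta$ with $3\theta\leq\theta_0$ and $cc_1\sqrt{m\theta}\leq\frac1{32}$.

\smallskip\noindent\emph{Step 2: A Cauchy subsequence.}
Let $K_k$ be $\theta$-cores, and let $(u_k)$ be a bounded sequence in $U$ with $t_k:=t_{K_k}(u_k)\to0$. We claim that, along a subsequence,
\[
\Delta:=\limsup_{k,l\to\infty}d_{K_k\cap K_l}(u_k-u_l)=0.
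\]
By a diagonal argument, it suffices to show that a positive $\Delta$ can be halved by passing to a subsequence. Fix $j$ so large that $2cc_1t_j\leq\Delta/4$ and $d_{K_j\cap K_k}(u_k-u_j)<2\Delta$ for all $k>j$. Choose
\[
w_k\in u_k-u_j+\ker T+Z_{K_j\cap K_k}\quad\text{with}\quad\|w_k\|\leq2\Delta\quad\text{and}\quad w_k=\Pi_{K_j\cap K_k}w_k.
\]
By \eqref{eq:leak}, $\|Tw_k\|\leq t_j+t_k+2\sqrt{2m\theta}\,\Delta$. Pass to a subsequence along which $\Gamma w_k$ converges. Since $d_{K_j\cap K_k\cap K_l}(u_k-u_l)\leq\dist(w_k-w_l,\ker T)$, the estimates \eqref{eq:continuation} and \eqref{eq:fredholm} give
\[
\limsup_{k,l\to\infty}d_{K_k\cap K_l}(u_k-u_l)\leq cc_1\big(2t_j+4\sqrt{2m\theta}\,\Delta\big)\leq\Delta/2.
\]

\smallskip\noindent\emph{Step 3: A limit.}
In the situation of Step 2, we find $u\in U$ with $d_{K_k}(u-u_k)\to0$ along a subsequence. Put $\Lambda:=3c_1$ and $\beta:=(2+2\sqrt m\Lambda+\Lambda)^{-1}$. By Step 2, we may assume that
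\[
t_k+d_{K_k\cap K_{k+1}}(u_k-u_{k+1})\leq\beta^k\quad\text{for all }k.
\]
Fix $N\in\N$. By downward induction on $k$, we construct $v\in U$ with
\begin{equation}\label{eq:glue}
d_{K_l}(v-u_l)\leq\Lambda\beta^l\quad\text{for }k\leq l\leq N.
\end{equation}
For $k=N$, take $v=u_N$. Suppose that $v$ works for $k+1$, and let $L:=K_{k+1}\cup\dots\cup K_N$. Then
\[
t_L(v)\leq\sum_{l=k+1}^Nt_{K_l}(v)\leq2(1+\sqrt m\Lambda)\beta^{k+1}.
\]
Applying \eqref{eq:continuation} to $K_k\cap K_{k+1}\subseteq K_k\cap L$, we get
\[
d_{K_k\cap L}(u_k-v)\leq c_1\big(\beta^k+t_L(v)+\Lambda\beta^{k+1}\big)\leq2c_1\beta^k<\Lambda\beta^k.
\]
As $Z_{K_k\cap L}=Z_{K_k}+Z_L$, there is $z\in Z_L$ with $d_{K_k}(u_k-v-z)\leq\Lambda\beta^k$. Adding $z$ to $v$ does not affect the inequalities for $l>k$, so the induction is complete.

For $k=1$, apply \eqref{eq:continuation} to $K_1\subseteq L:=K_1\cup\dots\cup K_N$. It shows that $d_L(v)$ is bounded independently of $N$. After adding an element of $\ker T+Z_L$, which preserves \eqref{eq:glue}, the same is true of $\|v\|$. Any weak cluster point $u$ as $N\to\infty$ satisfies $d_{K_l}(u-u_l)\leq\Lambda\beta^l$ for all $l$.

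\smallskip\noindent\emph{Step 4: Witnesses.}
Let $\kappa^y(K)\in[0,\infty]$ be the least constant with
\[
\dist(u,\ker\one_KT)\leq\kappa^y(K)\,t_K(u)\quad\text{for all }u\in U.
\]
An \emph{$\eta$-witness} for $K$ is an element $w\in U$ with
\[
\|w\|\leq2,\quad\|Tw\|\leq\frac1{8c},\quad\dist(w,\ker\one_KT)\geq\frac12,\quad q^y(K\cap\{Tw\neq0\})\leq\eta.
\]
We claim that, for each $\eta>0$, there is $b_y(\eta)<\infty$ such that every $\theta$-core with $\kappa^y(K)>b_y(\eta)$ has an $\eta$-witness.

Otherwise, there are $\theta$-cores $K_k$ without an $\eta$-witness and unit vectors $u_k\perp\ker\one_{K_k}T$ with $t_{K_k}(u_k)\to0$. Take $u$ and a subsequence as in Step 3. Then $t_{K_k}(u)\to0$. Since $Tu$ is a fixed function, this implies $q^y(K_k\cap\{Tu\neq0\})\to0$. Choose $v_k\in u+\ker T+Z_{K_k}$ with $\|v_k-u_k\|\to0$, and put $w_k:=\Pi_{K_k}v_k$. Then $Tw_k=Tu$ on $K_k$, and $\dist(w_k,\ker\one_{K_k}T)\to1$. By \eqref{eq:leak} and the choice of $\theta$, $w_k$ is an $\eta$-witness for large $k$, a contradiction.

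Next, suppose that $K_1\supseteq\dots\supseteq K_r$ have witnesses $w_1,\dots,w_r$, and that $Tw_i=0$ on $K_{i+1}$ for $i<r$. For $i<j$, we have $w_i+\ker T\subseteq\ker\one_{K_j}T$. By \eqref{eq:fredholm},
\[
\tfrac12\leq\dist(w_j-w_i,\ker T)\leq\tfrac14+\|\Gamma(w_j-w_i)\|.
\]
Since $\Gamma$ is compact, the length $r$ of such a chain is bounded by a number $r_y<\infty$.

\smallskip\noindent\emph{Step 5: Deletion.}
We return to the measure $q$. Fix $\eta>0$ and $b\in\N$. We construct increasing sets $R_s$, starting with $R_0:=\emptyset$, and use the $\theta$-cores $K_s:=\Omega\setminus\overline{R_s}$ from Lemma~\ref{lem:cascade}. Call $y$ \emph{active} at time $s$ if $\kappa^y(K_s)>b$, where $\kappa^y$ is zero on $q^y$-null sets. We obtain $R_{s+1}$ by enlarging $R_s$ inside the active fibres. Suppose that $y$ is active for the $j$-th time. If $K_s$ has a $2^{-j}\eta$-witness $w$ on this fibre, we add the part of $K_s\cap\{Tw\neq0\}$ in the fibre. If it has none, we \emph{discard} $y$ and add the whole fibre.

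These choices can be made measurably. The spaces $U$ for the measures $q^y$ form a measurable field of separable Hilbert spaces, whose square-integrable sections form the space $U$ for $q$. The function $y\mapsto\kappa^y(K_s)$ is measurable, and the conditions defining a witness are Borel in $(y,w)$. The Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris} gives a selection of witnesses, which is Borel off a null set.

By Step 4, a.e.\ $y$ is active at most $r_y+1$ times. It can be discarded only if $b<\max_{j\leq r_y+1}b_y(2^{-j}\eta)$, and hence only for finitely many $b$. So we can fix $b$ such that the discarded fibres have total measure at most $\eta$. The witnesses remove conditional measure at most $\eta$ from each fibre. Thus $q(R_s)\leq2\eta$ for all $s$, and the $\theta$-core $K:=\bigcap_sK_s$ satisfies $q(K)\geq1-2C\eta$. For a.e.\ $y$, every $u$, and all large $s$,
\[
\dist(u,\ker\one_KT)\leq\dist(u,\ker\one_{K_s}T)\leq b\,t_{K_s}(u).
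\]
Letting $s\to\infty$ gives $\kappa^y(K)\leq b$. Equivalently, $A:=\one_KTT^*\one_K$ satisfies $A\leq b^2A^2$ on a.e.\ fibre, and therefore on $L^2(q)$. Hence $\one_KT$ has closed range.
\end{proof}

Closedness allows corrections that are small in $L^2$, whereas positivity of measures requires a pointwise bound. The linear estimate in Lemma~\ref{lem:cascade} bridges this gap.

\begin{proposition}\label{prop:correct}
Consider a piecewise regular system and a map $\rho\colon\Omega\to Y$ whose conditional law given $\sigma_i$ is a.s.\ atomless, for each $i\in[m]$. For every $\eps>0$, there are $r\colon Y\to\{-1,1\}$ and $h\colon\Omega\to[-1,1]$ with
\[
(\sigma_i)_\#(hq)=0\quad\text{for all }i\in[m]\qquad\text{and}\qquad\|h-r\circ\rho\|_{L^1(q)}\leq\eps.
\]
\end{proposition}

\begin{proof}
First assume that the system is uniform and that $(V_i)_{i\in[m]}$ is $c$-closed, with $c\geq1$. Let $V:=\sum_iV_i$, and let $\cN$ be the set of all $h$ with $|h|\leq1$ and $E_ih=0$ for all $i$. Fix $\theta$ with $c\sqrt{m\theta}\leq\frac12$, and let $C$ be the constant from Lemma~\ref{lem:cascade}. We claim that, for $|f|\leq1$ and $\eta\in(0,1)$,
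\begin{equation}\label{eq:correct}
\dist_{L^1}(f,\cN)\leq C\eta+3c\sqrt m\Big(\sqrt{C\eta}+e^{1/\eta}\max_i\|E_if\|\Big).
\end{equation}
By the Hahn--Banach theorem, $\sup_{h\in\cN}\langle h,g\rangle=\dist_{L^1}(g,V)$. A second application gives
\[
\dist_{L^1}(f,\cN)=\sup\big\{\langle f,g\rangle-\|g-v\|_{L^1}\,\big|\,|g|\leq1,\ v\in V\big\}.
\]
Only those $v$ with $\|v\|_{L^1}\leq2$ matter. For such a $v$, we have $\int_0^\infty q(|v|>\lambda)\,\d\lambda\leq2$. So there is $\lambda\in[1,e^{2/\eta}]$ with $\lambda\,q(|v|>\lambda)\leq\eta$. Let $K:=\Omega\setminus\overline{\{|v|>\lambda\}}$. Then
\[
q(K^{\rm c})\leq C\eta/\lambda\qquad\text{and}\qquad\|\one_Kv\|\leq\sqrt{2\lambda}.
\]
By Lemma~\ref{lem:stable}, there is $u\in U$ with $Tu=v$ on $K$ and $\|u\|\leq3c\sqrt\lambda$. Consequently,
\begin{align*}
\langle f,g\rangle-\|g-v\|_{L^1}
&\leq q(K^{\rm c})+\langle f,Tu\rangle-\langle\one_{K^{\rm c}}f,Tu\rangle\\
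&\leq C\eta+3c\sqrt{m\lambda}\Big(\max_i\|E_if\|+\sqrt{C\eta/\lambda}\Big),
\end{align*}
which proves \eqref{eq:correct}.

In general, Proposition~\ref{prop:closed} provides finitely many disjoint sets $A$, of total measure at least $1-\eps/2$, on each of which the preceding assumptions hold. By \eqref{eq:correct}, it suffices to find $r$ such that the conditional expectations of $r\circ\rho$ given $\sigma_i$ are sufficiently small in $L^2(q_A)$ for all $A$ and $i$. We then correct $r\circ\rho$ on each $A$ and put $h:=0$ elsewhere.

Let $r$ take independent uniform signs on the cells $Q$ of a finite partition of $Y$. The expected square of each of these norms equals
\[
\int\sum_Qq_A(\rho\in Q\mid\sigma_i)^2\,\d q_A.
\]
Along refining partitions that separate points, this tends to zero, because the conditional laws are atomless. Hence a suitable choice of signs exists.
\end{proof}

We return to the set $\cM$ in \eqref{eq:M}. For $B\subseteq\tilde\Omega$ and $p\in\cM$, let $\beta_p(x):=\tilde p(B\mid\pi=x)$ and
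\[
\Phi_B(p):=\int_X\beta_p(1-\beta_p)\,\d\mu=\|\one_B-\beta_p\circ\pi\|^2_{L^2(\tilde p)}.
\]
This quantity vanishes exactly when $\pi$ determines membership in $B$. In the next lemma, it is essential that the gain depends on $p$ only through $\Phi_B(p)$. None of the constants from the correction argument appear.

\begin{lemma}\label{lem:halve}
Let $p\in\cM$ be dispersed and $B\subseteq\tilde\Omega$. Then there is $A\subseteq\Omega$ with $p(A)=\frac12$ such that $p_A,p_{A^{\rm c}}\in\cM$ and
\[
\frac{\Phi_B(p_A)+\Phi_B(p_{A^{\rm c}})}2\leq\Phi_B(p)-\frac{\Phi_B(p)^2}{4n^2}.
\]
\end{lemma}

\begin{proof}
Write $\Phi:=\Phi_B(p)$. We first construct $h\colon\Omega\to[-1,1]$ and $\gamma\colon X\to\R$ with
\begin{equation}\label{eq:h}
\pi_\#(h\tilde p)=0,\qquad\pi_\#(\one_Bh\tilde p)=\gamma\mu,\qquad\|\gamma\|_{L^2(\mu)}\geq\frac\Phi{2n}.
\end{equation}
If $\Phi=0$, take $h=0$. Otherwise, let $(\tilde p^x)$ be the disintegration of $\tilde p$ along $\pi$, and consider the measure
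\[
\hat q:=\int_X(\one_B\tilde p^x)\otimes(\one_{B^{\rm c}}\tilde p^x)\,\mu(\d x),
\]
which has mass $\Phi$. It is carried by pairs $((\omega,i),(\omega',i'))$ with $x:=\pi_i(\omega)=\pi_{i'}(\omega')$. Partition these pairs into finitely many cells according to $i$, $i'$, and all the values $\one_B(\omega,j)$ and $\one_B(\omega',j)$. On each cell, consider the $m=2n-2$ maps
\begin{equation}\label{eq:maps}
\pi_j(\omega),\quad j\neq i,\qquad\text{and}\qquad\pi_{j'}(\omega'),\quad j'\neq i'.
\end{equation}
Let $\sigma_l$ record the cell together with the value of its $l$-th map. The laws of $\omega$ and $\omega'$ on each cell are dominated by $p$. By \eqref{eq:atomless}, the conditional law of $x$ given $\sigma_l$ is therefore atomless.

We check that this system is piecewise regular under $\hat q/\Phi$. In case \ref{it:pair}, any two of the maps \eqref{eq:maps} have a joint law that is dominated by a product measure. For two maps on the same side, this is the assumption. For maps on different sides, note that they are conditionally independent given $(x,i,i')$, with conditional laws dominated by $(\pi_j)_\#p$ and $(\pi_{j'})_\#p$. So Lemma~\ref{lem:regular}(i) applies on each cell.

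In case \ref{it:analytic}, partition $\tilde\Omega$, up to a null set, into countably many pieces. We require that each piece lies in a connected open set $O$ that $\pi$ maps submersively onto an embedded analytic manifold $N$. Restrict $\hat q$ to the product of two pieces, with data $(O,N)$ and $(O',N')$. The law of $x$ then has a density on $N$ and also on $N'$. If it is nonzero, these manifolds have equal dimension. Near each of its points, $N\cap N'$ is the zero set of analytic functions on $N$. It therefore agrees, up to a null set, with a set $N_0$ that is open in both $N$ and $N'$. Hence the restricted measure has a density on the analytic manifold
\[
\{(z,z')\in O\times O'\mid\pi(z)=\pi(z')\in N_0\},
\]
and Lemma~\ref{lem:regular}(ii) applies to its restriction to each cell.

By Proposition~\ref{prop:correct}, there are $r\colon X\to\{-1,1\}$ and $\hat h$ with $|\hat h|\leq1$ such that $\int r(x)\hat h\,\d\hat q\geq\Phi/2$. On each cell, the measure $\hat h\hat q$ has image zero under all the maps \eqref{eq:maps}. Define a signed measure $\nu$ on $\Omega$ by
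\[
\int F\,\d\nu:=\int\big(F(\omega)-F(\omega')\big)\hat h\,\d\hat q.
\]
The two marginals of $\hat q$ are at most $\one_B\tilde p$ and $\one_{B^{\rm c}}\tilde p$. Thus $|\nu|\leq p$, that is, $\nu=hp$ with $|h|\leq1$.

Let $\psi$ be a bounded function on $X$. For $F=\frac1n\sum_j\psi\circ\pi_j$, the terms involving the maps \eqref{eq:maps} integrate to zero, and the two terms $\psi(x)/n$ cancel. This proves $\pi_\#(h\tilde p)=0$. For $F=\frac1n\sum_j\one_B(\cdot,j)\,\psi\circ\pi_j$, the terms involving \eqref{eq:maps} again integrate to zero, because the indicators are constant on cells. As $(\omega,i)\in B$ and $(\omega',i')\notin B$, we are left with
\[
\int\psi\gamma\,\d\mu=\frac1n\int\psi(x)\hat h\,\d\hat q.
\]
The choice $\psi=r$ completes the proof of \eqref{eq:h}.

Next we arrange that $|h|=1$, by the extreme point argument of \citet{lindenstrauss}. For the given $\gamma$, the functions $h$ with $|h|\leq1$ that satisfy \eqref{eq:h} form a weak$^*$ compact convex set. Let $h$ be an extreme point. If $p(|h|<1)>0$, there are $\eta>0$ and a set $D$ of positive measure on which $|h|\leq1-\eta$ and all $\one_B(\cdot,j)$ are constant. By Lemma~\ref{lem:regular} and \eqref{eq:atomless}, Proposition~\ref{prop:correct} applies to $p_D$, the maps $\pi_j$, and $\rho=\mathrm{id}$. It yields a nonzero $h_0$ with $|h_0|\leq\one_D$ and $(\pi_j)_\#(h_0p)=0$ for all $j$. The functions $h\pm\eta h_0$ then contradict extremality.

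Finally, let $A:=\{h=1\}$. By \eqref{eq:h}, $p(A)=\frac12$, and $p_A=(1+h)p$ and $p_{A^{\rm c}}=(1-h)p$ belong to $\cM$. Their conditional probabilities of $B$ are $\beta_p\pm\gamma$. So the average of their values of $\Phi_B$ equals $\Phi-\|\gamma\|^2_{L^2(\mu)}$.
\end{proof}

We now arrive at the main result.

\begin{theorem}\label{thm:main}
Let $p\in\cM$ be dispersed. Then there are a set $\Omega_0$ with $p(\Omega_0)=1$ and a map $\xi\colon\Omega_0\to[0,1]$, uniformly distributed under $p$, such that the following statements hold.
\begin{enumerate}
\item Every level set of $\xi$ is a matching.
\item For a.e.\ $t$, the conditional law $p^t:=p(\,\cdot\mid\xi=t)$ belongs to $\cM$.
\end{enumerate}
In particular, $p=\int_0^1p^t\,\d t$ is a mixture of mutually singular $\ll$-minimal elements of $\cM$.
\end{theorem}

\begin{proof}
Fix a countable family of sets that separates the points of $\tilde\Omega$, and let $(B_k)$ list each of them infinitely often. We define binary digits $\xi_k$ recursively. Suppose that each of the $2^{k-1}$ cells of $(\xi_1,\dots,\xi_{k-1})$ has measure $2^{1-k}$ and conditional law in $\cM$. These laws are dispersed by Remark~\ref{rem:dispersed}. Split each cell by Lemma~\ref{lem:halve} with $B=B_k$, and let $\xi_k$ indicate the half. Then $\xi:=\sum_k2^{-k}\xi_k$ is uniform and a.s.\ determines its digits. Under $\tilde p$, it is independent of $\pi$, which gives (ii).

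For $B$ in the separating family, let $a_k$ be the average of $\Phi_B$ over the conditional laws at level $k$. This is the squared $L^2(\tilde p)$-distance from $\one_B$ to the functions of $(\pi,\xi_1,\dots,\xi_k)$, so it is non-increasing in $k$. Whenever $B_k=B$, Lemma~\ref{lem:halve} and Jensen's inequality give
\[
a_k\leq a_{k-1}-\frac{a_{k-1}^2}{4n^2}.
\]
Hence $a_k\to0$, and $\one_B=\psi_B(\pi,\xi)$ holds $\tilde p$-a.s.\ for some Borel function $\psi_B$. Let $\Omega_0$ consist of those $\omega$ for which these countably many identities hold at $(\omega,i)$ for all $i\in[n]$. Then $(\pi,\xi)$ is injective on $\Omega_0\times[n]$, which gives (i).
\end{proof}

\section{Examples and applications}\label{sec:applications}

We now specialize the maps $\pi_i$. The transport maps obtained below are Borel, and we make no claim about their continuity.

\subsection{Multi-marginal couplings}

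Let $\Pi(p_1,\dots,p_n)$ be the set of couplings of measures $p_i\in\cP(X_i)$. A coupling is bijective if and only if it has the form $(\mathrm{id},\tau_2,\dots,\tau_n)_\#p_1$, where each $\tau_i$ is an isomorphism from $(X_1,p_1)$ to $(X_i,p_i)$, modulo null sets.

\begin{corollary}\label{cor:couplings}
Let $n\geq2$, and let $p\in\Pi(p_1,\dots,p_n)$ satisfy one of the following conditions.
\begin{enumerate}
\item The $p_i$ are atomless, and the two-coordinate marginals satisfy $p_{ij}\ll p_i\otimes p_j$ for all $i\neq j$.
\item The $X_i$ are Euclidean spaces, $p$ has a density on a real-analytic submanifold of their product, and the coordinate projections satisfy \eqref{eq:atomless}, for instance because they satisfy \eqref{eq:rank} on it.
\end{enumerate}
Then $p=\int_0^1p^t\,\d t$, where, outside a null set of parameters, the $p^t$ are mutually singular bijective elements of $\Pi(p_1,\dots,p_n)$.
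\end{corollary}

\begin{proof}
Let $X$ be the disjoint union of the $X_i$. In case (ii), embed them instead as disjoint affine subspaces of a Euclidean space $X$. Then $p$ is dispersed with respect to the coordinate projections, and Theorem~\ref{thm:main} applies. Each projection is injective on a matching, so the couplings $p^t$ are bijective.
\end{proof}

For $n=2$, part (i) is the theorem of \citet{sudakov}. For general $n$ and atomless marginals, it covers every $p\ll p_1\otimes\dots\otimes p_n$ and every coupling with pairwise independent coordinates. It also covers every coupling whose pairwise mutual informations are finite. Each of the couplings $p^t$ exhibits the divergence blow-up of \citet[Theorem 2.5]{bns}, since it is $\ll$-minimal.

\subsection{Optimal transport maps}

Optimal maps are usually obtained by showing that every optimal plan has a small support. The next result starts from an optimal plan with a large support.

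\begin{corollary}\label{cor:monge}
Let $c\colon X_1\times\dots\times X_n\to\R\cup\{\infty\}$ be Borel and bounded below. Suppose that $\int c\,\d p$ has a finite minimum over $\Pi(p_1,\dots,p_n)$, attained at a coupling that satisfies (i) or (ii) in Corollary~\ref{cor:couplings}. Then there are continuum many mutually singular bijective minimizers.
\end{corollary}

\begin{proof}
The costs of the couplings $p^t$ are at least the minimum, and their average equals it.
\end{proof}

\begin{example}
\begin{enumerate}[wide,labelindent=0pt]
\item \emph{Convex functions of the sum.} Let $n\geq3$, $X_i=\R^d$, and $c(x)=g(x_1+\dots+x_n)$ with $g\geq0$ convex. By Jensen's inequality, a measure with finite first moments on $\{x_1+\dots+x_n=a\}$ is optimal for its marginals, cf.\ \citet[Example 3.2]{pass}. On this affine space, \eqref{eq:rank} reads $2d>d$. So bijective minimizers exist for the marginals of every such measure that has a density on this space. For uniform marginals on a cube, \citet{dgn} give an explicit fractal solution. By the example of \citet{gkr}, absolute continuity of the marginals alone does not guarantee an optimal map.

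\item \emph{The determinant.} Let $n\geq3$, and let the $\pi_i$ be the columns of a Haar distributed element of $SO(n)$. Here \eqref{eq:rank} reads $2n-3>n-1$. Hence there are measure-preserving a.e.\ bijections $\tau_2,\dots,\tau_n$ of the unit sphere such that $(z,\tau_2(z),\dots,\tau_n(z))$ is a positively oriented orthonormal basis for a.e.\ $z$. For $n=3$, the hairy ball theorem shows that such maps cannot be continuous.

\citet{cn} study the maximization of $\int\det(x_1,\dots,x_n)\,\d p$. Suppose that the $p_i\in\cP(\R^n)$ are rotation invariant, with finite $n$-th moments and atomless laws of $|x_i|$. Let $R_i$ be the monotone map that transports the law of $|x_1|$ to that of $|x_i|$. The a.e.\ invertible maps
\[
x\mapsto R_i(|x|)\,\tau_i\big(x/|x|\big),\qquad i=2,\dots,n,
\]
solve this problem. Indeed, they give equality in Hadamard's inequality $\det\leq\prod_i|x_i|$, and comonotone radii maximize the mean of the right-hand side.
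\end{enumerate}
\end{example}

\subsection{Cyclic maps}

In symmetric transport problems, one looks for couplings generated by a single map of period $n$, cf.\ \citet{cdm}. Here we use that the $\pi_i$ may share their state space.

\begin{corollary}
Let $p\in\Pi(\mu,\dots,\mu)$ be invariant under the cyclic shift of coordinates and satisfy (i) or (ii) in Corollary~\ref{cor:couplings}. Then
\[
p=\int_0^1\big(\mathrm{id},\tau_t,\dots,\tau_t^{n-1}\big)_\#\mu\,\d t,
\]
where the maps $\tau_t$ preserve $\mu$ and satisfy $\tau_t^n=\mathrm{id}$ $\mu$-a.s.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the coordinate projections, now with values in one copy of the state space. For $\omega$ in the matching $\{\xi=t\}$, put $\tau_t(\pi_i(\omega)):=\pi_{i+1}(\omega)$, with indices modulo $n$. For a.e.\ $t$, this defines $\tau_t$ $\mu$-a.e., since $p^t\in\cM$. The map preserves $\mu$ and has period $n$. The coupling that it generates is the average of the cyclic shifts of $p^t$. Integrating over $t$ gives the average of the cyclic shifts of $p$, which is $p$.
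\end{proof}

In particular, every symmetric doubly stochastic measure with a density is a mixture of measure-preserving involutions without fixed points.

\subsection{Overlapping marginals and designs}

For $F\subseteq[d]$ and $x\in(0,1)^d$, write $x_F:=(x_j)_{j\in F}$. Transport problems in which the laws of several overlapping blocks $x_F$ are prescribed were studied by \citet{gkz}.

\begin{corollary}
Let $F_1,\dots,F_n\subseteq[d]$, with $n\geq2$, be sets none of which contains another, and let $p\in\cP((0,1)^d)$ have a Lebesgue density. Then $p$ is a mixture of mutually singular measures, under each of which every block $x_{F_i}$ has the same law as under $p$ and a.s.\ determines $x$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the maps $x\mapsto x_{F_i}$, placed in disjoint affine subspaces. Condition \eqref{eq:rank} reads $|F_i\cup F_j|>|F_j|$.
\end{proof}

For example, every probability density on $(0,1)^3$ with uniform two-coordinate marginals is a mixture of measurable Latin squares. By this we mean measures under which any two coordinates are independent, are uniform, and determine the third.

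Finally, let $1\leq k<d$, and let $p$ be uniform on $\Omega=\{0<x_1<\dots<x_d<1\}$. Consider all the maps $x\mapsto x_F$ with $|F|=k$, with values in the same space $\R^k$. Then $\mu$ is the uniform law on the $k$-element subsets of $(0,1)$, and \eqref{eq:rank} holds. Theorem~\ref{thm:main} partitions almost all $d$-element subsets of $(0,1)$ into Borel families $\{\xi=t\}$. For a.e.\ $t$, almost every $k$-element subset lies in exactly one member of the family. This is a measurable counterpart of the large sets of Steiner systems constructed by \citet{keevash}.

\end{document}
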